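# A necessary and sufficient condition on the inertial parameters of a split projection and contraction method in uniformly convex smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an inertial Halpern projection and contraction method for a solvable pseudomonotone variational inequality with split fixed point constraints in uniformly convex and smooth Banach spaces. The operator is uniformly continuous on bounded sets and satisfies a closedness condition that follows from monotonicity or from weak sequential continuity. The constraints are given by a Bregman demigeneralized mapping and a Bregman strongly nonexpansive mapping, both demiclosed. The inertial parameters $\theta_n>0$ are prescribed and are never compared with the distance between iterates. We prove that step lengths and anchoring weights which make the iterates and the extrapolated points converge strongly for all such problems exist if and only if $\sum_n\theta_1\cdots\theta_n<\infty$. The condition admits Nesterov-type sequences tending to $1$ and some unbounded sequences. When it fails, one linear problem in $\mathbb R^5$ defeats every choice of nonnegative step lengths and of anchoring weights in $[0,1)$.

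*2020 Mathematics Subject Classification.* 47H09, 47J20, 47J25, 65K15.

*Key words and phrases.* Projection and contraction method, inertial extrapolation, Halpern iteration, pseudomonotone variational inequality, split fixed point problem.

## 1. Introduction

Let $E_1$ be a real Banach space, $C\subset E_1$ a nonempty closed convex set and $A:E_1\to E_1^*$ a mapping. The variational inequality problem, which goes back to Stampacchia [20], asks for $x\in C$ with
$$\langle Ax,y-x\rangle\ge0\qquad\forall y\in C.\tag{1.1}$$
Its solution set is written $VI(C,A)$. In a Hilbert space, He's projection and contraction method [10] uses one projection per iteration:
$$w_n=P_C(x_n-\tau Ax_n),\quad d_n=x_n-w_n-\tau(Ax_n-Aw_n),\quad x_{n+1}=x_n-\rho_nd_n.$$
Following the inertial ideas of Polyak [18], Nesterov [17] and Alvarez and Attouch [2], Dong et al. [8] started this step from $x_n+\theta_n(x_n-x_{n-1})$.

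Maluleka, Ugwunnadi, Aphane, Abass and Khan [14] carried the method to $p$-uniformly convex, uniformly smooth spaces. They seek a point of
$$\Gamma:=VI(C,A)\cap F(T)\cap B^{-1}(F(S)),$$
where $B$ is bounded and linear and $F(\cdot)$ denotes the fixed point set. With $J$ the duality mapping, their scheme has the Halpern form [9]
$$Jy_n=Jx_n+\theta_n(Jx_n-Jx_{n-1}),\qquad Jx_{n+1}=\alpha_nJu+(1-\alpha_n)Jz_n,$$
where $z_n$ is computed from $y_n$ using $A$, $S$ and $T$. Their Theorem 1.3 gives strong convergence for a $(p-1)$-Lipschitz, weakly sequentially continuous, pseudomonotone $A$ under the rule
$$\theta_n\|Jx_n-Jx_{n-1}\|\le\mu_n=o(\alpha_n).\tag{1.2}$$
Question 2 of [14] asks for an inertial Halpern method that does not use the distance between consecutive iterates. Rule (1.2) still uses such a distance, and it makes the inertial term negligible beside the anchor term.

In Hilbert spaces, several results avoid (1.2). Jolaoso, Shehu and Yao [13] obtained a strongly convergent inertial proximal method for monotone inclusions. Boţ, Sedlmayer and Vuong [5] proved weak convergence for pseudomonotone problems with nondecreasing $\theta_n\le\theta<1$, and Maulén, Fierro and Peypouquet [16] did so for quasi-nonexpansive mappings. The closest work is that of Attouch and Peypouquet [4] and Attouch and Cabot [3], who allow $\theta_n\to1$ for maximal monotone operators. In [3], weak convergence is proved when the numbers
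$$t_n:=1+\sum_{k\ge n}\theta_n\theta_{n+1}\cdots\theta_k\tag{1.3}$$
are finite and further inequalities link the parameters. These proofs rest on inner product identities. In reflexive Banach spaces, inertial Halpern methods have been extended to quasimonotone operators [1], a direction we do not pursue.

**Question.** For which prescribed sequences $\{\theta_n\}$ can the inertial Halpern projection and contraction method be made to converge strongly in Banach spaces?

We answer this for all positive sequences, for the method given in Algorithm 1.5 and the problems described in Assumption 1.3.

1. If $\sum_n\theta_1\cdots\theta_n<\infty$, explicit step lengths give strong convergence (Theorem 1.10 and Corollary 1.13). No monotonicity or boundedness of $\{\theta_n\}$ is needed.
2. If the series diverges, no nonnegative step lengths and no anchoring weights in $[0,1)$ make both $x_n$ and $y_n$ converge to the solution of one fixed linear problem (Theorem 1.12). This holds even if they are chosen with full knowledge of that problem.

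Theorem 1.10 covers every problem considered in [14], and it contains rule (1.2) as a special case. It needs neither $p$-uniform convexity, uniform smoothness nor a Lipschitz condition.

The numbers (1.3) are taken from [3]. Rewriting a multistep recursion with nonnegative coefficients is a known device in the numerical analysis of differential equations [11, 12]. Step lengths that account for momentum appear in convex minimization in [22]. A planar rotation is used as a test example in [4], and division by a positive solution of a recurrence is classical in Sturm theory.

**Preliminaries.** Fix $p>1$ and let $1/p+1/q=1$. Let $E$ be uniformly convex and smooth, and let $J$ be the derivative of $\frac1p\|\cdot\|^p$. Then $\langle Jx,x\rangle=\|x\|^p$ and $\|Jx\|=\|x\|^{p-1}$. The mapping $J$ is a bijection onto $E^*$. Its inverse is the derivative of $\frac1q\|\cdot\|^q$ and is uniformly continuous on bounded sets [7]. The Bregman distance is
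$$\Delta(x,y)=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p\ge0.$$
It grows superlinearly in $x$, so for each $y$ there is $M_y$ with
$$\|x-y\|\le M_y\,(1+\Delta(x,y))\qquad\forall x\in E.\tag{1.4}$$

**Lemma 1.1** ([19, 23]). *(i) If $\{x_n\}$ and $\{y_n\}$ are bounded and $\Delta(x_n,y_n)\to0$, then $\|x_n-y_n\|\to0$.*

*(ii) If $K$ is nonempty, closed and convex, then $\Delta(x,\cdot)$ has a unique minimizer $\Pi_Kx$ on $K$. For all $y\in K$,*
$$\langle Jx-J\Pi_Kx,\,y-\Pi_Kx\rangle\le0,\qquad \Delta(\Pi_Kx,y)+\Delta(x,\Pi_Kx)\le\Delta(x,y).$$

The mapping $A$ is *pseudomonotone* on $C$ if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for $x,y\in C$.

**Lemma 1.2** ([15]). *If $A$ is continuous and pseudomonotone on $C$, then $VI(C,A)=\{x\in C:\langle Ay,y-x\rangle\ge0\ \ \forall y\in C\}$.*

A mapping $S$ is *demiclosed* if $x_k\rightharpoonup x$ and $\|x_k-Sx_k\|\to0$ imply $Sx=x$. For $\xi>0$, it is *$\xi$-Bregman demigeneralized* [21] if $F(S)\neq\emptyset$ and
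$$\Delta(x,Sx)\le\xi\langle Jx-JSx,\,x-x^*\rangle\qquad\forall x,\ \forall x^*\in F(S).\tag{1.5}$$
Such an $S$ is bounded on bounded sets, because the left side has order $\|Sx\|^p$ and the right side has order at most $\|Sx\|^{p-1}$.

A mapping $T$ is *Bregman strongly nonexpansive* if $F(T)\ne\emptyset$ and the following hold for each $x^*\in F(T)$. First, $\Delta(Tx,x^*)\le\Delta(x,x^*)$ for all $x$. Second, $\|Tx_k-x_k\|\to0$ whenever $\{x_k\}$ is bounded and $\Delta(x_k,x^*)-\Delta(Tx_k,x^*)\to0$. The order of the arguments is the one used in the proofs of [14], where demiclosedness of $T$ is also used.

**The problem and the method.** From now on $J$ and $J_2$ denote the duality mappings of $E_1$ and $E_2$.

**Assumption 1.3.**

- (C1) $E_1$ and $E_2$ are uniformly convex and smooth, and $C\subset E_1$ is nonempty, closed and convex.
- (C2) $A:E_1\to E_1^*$ is uniformly continuous on bounded sets and pseudomonotone on $C$.
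- (C3) If $w_k\in C$, $w_k\rightharpoonup x$ and $\langle Aw_k,y-w_k\rangle\to0$ for every $y\in C$, then $x\in VI(C,A)$.
- (C4) $B:E_1\to E_2$ is bounded and linear, $S:E_2\to E_2$ is $\xi$-Bregman demigeneralized, $T:E_1\to E_1$ is Bregman strongly nonexpansive, and $S$ and $T$ are demiclosed.
- (C5) $\Gamma\ne\emptyset$.

Condition (C3) holds if $A$ is weakly sequentially continuous on $C$, since then $\langle Ax,y-x\rangle=\lim\langle Aw_k,y-x\rangle=0$. It also holds if $A$ is monotone on $C$, since then $\langle Ay,y-x\rangle\ge\lim\langle Aw_k,y-w_k\rangle=0$ and Lemma 1.2 applies.

The set $\Gamma$ is closed and convex. Indeed, $VI(C,A)$ is so by Lemma 1.2, and $F(S)$ and $F(T)$ are the intersections of the closed half-spaces given by their defining inequalities.

**Lemma 1.4.** *Under Assumption 1.3, let $w_k\in C$, $w_k\rightharpoonup x$ and $\liminf_k\langle Aw_k,y-w_k\rangle\ge0$ for all $y\in C$. Then $x\in VI(C,A)$.*

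*Proof.* If all these sequences tend to $0$, apply (C3). Otherwise there are $y'\in C$, $c>0$ and a subsequence along which $\langle Aw_k,y'-w_k\rangle\ge c$. Take $y\in C$ and $r\in(0,1)$, and put $y_r=(1-r)y+ry'$. Along the subsequence, eventually $\langle Aw_k,y_r-w_k\rangle\ge0$, and hence $\langle Ay_r,y_r-w_k\rangle\ge0$. Let $k\to\infty$, then let $r\to0$, and use Lemma 1.2. $\square$

For $y\in E_1$ and $\tau>0$, let $w(y,\tau)$ be the minimizer of $\tau\langle Ay,w\rangle+\frac1p\|w-y\|^p$ over $w\in C$. It equals $y+\Pi_{C-y}J^{-1}(-\tau Ay)$, which in a Hilbert space with $p=2$ is $P_C(y-\tau Ay)$. It is the unique $w\in C$ with
$$\langle\tau Ay-J(y-w),\,x-w\rangle\ge0\qquad\forall x\in C.\tag{1.6}$$
Comparing the objective with its value at a fixed point of $C$ shows that $w(y,\tau)$ stays bounded when $y$ and $\tau$ do.

**Algorithm 1.5.**

**Initialization.** Choose $u,x_0,x_1\in E_1$, $\tau_0>0$ and $\ell,\mu\in(0,1)$. The parameters are $\theta_n\ge0$, $\alpha_n\in[0,1)$, $\rho_n\ge0$ and optional perturbations $e_n\in E_1^*$. The main case is $e_n=0$.

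**Step 1.** Compute $y_n=J^{-1}\big(Jx_n+\theta_n(Jx_n-Jx_{n-1})+e_n\big)$.

**Step 2.** Let $\tau_n$ be the largest $\tau\in\{\tau_0,\tau_0\ell,\tau_0\ell^2,\dots\}$ for which $w=w(y_n,\tau)$ satisfies
$$\tau\|Ay_n-Aw\|\le\mu\|y_n-w\|^{p-1}.\tag{1.7}$$
Put $w_n=w(y_n,\tau_n)$ and $d_n=J(y_n-w_n)-\tau_n(Ay_n-Aw_n)$.

**Step 3.** Compute $v_n=\Pi_{H_n}y_n$, $s_n=\Pi_{K_n}v_n$ and $z_n=Ts_n$, where
$$H_n=\{x:\langle d_n,x-w_n\rangle\le0\},$$
$$K_n=\{x:\Delta(Bv_n,SBv_n)\le\xi\langle J_2Bv_n-J_2SBv_n,\,Bv_n-Bx\rangle\}.$$

**Step 4.** Compute
$$x_{n+1}=J^{-1}\big(Jy_n+\alpha_n(Ju-Jy_n)-\rho_n(Jy_n-Jz_n)\big).$$

Each of $H_n$ and $K_n$ is a half-space or the whole space. For convergence we impose the following conditions, in which $t_n$ is given by (1.3) and $h_n:=2t_{n+1}-1\ge1$.

**Assumption 1.6.**

- (P1) $t_n<\infty$ for all $n$.
- (P2) $\alpha_n>0$, and there are $\gamma_n>0$ such that
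$$\alpha_n+\gamma_n\le h_n^{-2},\qquad\alpha_n/\gamma_n\to0,\qquad\sum_n\alpha_nt_{n+1}=\infty.$$
- (P3) $\|e_n\|=o(\alpha_n)$.
- (P4) For each $n$, either $\rho_n=\gamma_n$, or $\rho_n>\gamma_n$ and $\Delta(y_n,x)\le\Delta(z_n,x)$ holds at both points $x=x_{n+1}$ and $x=J^{-1}\big(Jx_n+h_n(Jx_{n+1}-Jx_n)\big)$.

Thus $\rho_n=\gamma_n$ is always allowed. A longer step is allowed whenever neither of the two test points has crossed the Bregman bisector of $y_n$ and $z_n$.

**Lemma 1.7.** *Under Assumption 1.3, the search in Step 2 terminates and $\Gamma\subset H_n\cap K_n$.*

*Proof.* Write $y=y_n$. Suppose that (1.7) fails for every $\tau^j=\tau_0\ell^j$, and put $w^j=w(y,\tau^j)$. Then
$$\mu\|y-w^j\|^{p-1}<\tau^j\|Ay-Aw^j\|.$$
The sequence $\{Aw^j\}$ is bounded, so $w^j\to y$ and $y\in C$. By continuity of $A$, the same inequality gives $\|J(y-w^j)\|/\tau^j\to0$. Dividing (1.6) by $\tau^j$ and passing to the limit, we obtain $y\in VI(C,A)$. But then $w^j=y$ by (1.6), and (1.7) holds, a contradiction.

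For $x^*\in\Gamma$, (1.6) and Lemma 1.2 give $\langle d_n,x^*-w_n\rangle\le\tau_n\langle Aw_n,x^*-w_n\rangle\le0$. So $x^*\in H_n$. Also $x^*\in K_n$ by (1.5). $\square$

**Lemma 1.8.** *Under Assumption 1.3, let $x^*\in\Gamma$ and $\delta_n=\Delta(y_n,x^*)-\Delta(z_n,x^*)$. Then $\delta_n\ge0$. If, along an infinite set of indices, $\{y_n\}$ is bounded and $\delta_n\to0$, then every weak cluster point of $\{z_n\}$ along that set lies in $\Gamma$.*

*Proof.* By Lemmas 1.1(ii) and 1.7,
$$\delta_n\ge\Delta(y_n,v_n)+\Delta(v_n,s_n)+\big[\Delta(s_n,x^*)-\Delta(Ts_n,x^*)\big],$$
and the three terms are nonnegative. Work along the given indices. By (1.4), $\{v_n\}$, $\{s_n\}$ and $\{z_n\}$ are bounded. By Lemma 1.1(i) and (C4),
$$\|y_n-v_n\|+\|v_n-s_n\|+\|s_n-z_n\|\to0,\qquad\operatorname{dist}(y_n,H_n)+\operatorname{dist}(v_n,K_n)\to0.\tag{1.8}$$
Pass to a subsequence with $z_n\rightharpoonup\bar x$. Then $y_n$, $v_n$ and $s_n$ also converge weakly to $\bar x$, and $\bar x\in F(T)$ by demiclosedness.

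The functionals $\psi_n=B^*(J_2Bv_n-J_2SBv_n)$ are bounded, and
$$\Delta(Bv_n,SBv_n)\le\xi\|\psi_n\|\operatorname{dist}(v_n,K_n)\to0.$$
Hence $\|Bv_n-SBv_n\|\to0$ and $B\bar x\in F(S)$.

By (1.7),
$$(1-\mu)\|y_n-w_n\|^p\le\langle d_n,y_n-w_n\rangle\le(1+\mu)\|y_n-w_n\|^{p-1}\operatorname{dist}(y_n,H_n),$$
so $\|y_n-w_n\|\to0$. After passing to a further subsequence, either $\inf\tau_n>0$ or $\tau_n\to0$. In the first case put $\tau_n'=\tau_n$, and in the second put $\tau'_n=\tau_n/\ell$. Let $w'_n=w(y_n,\tau_n')$. In both cases
$$\|y_n-w_n'\|\to0,\qquad\|J(y_n-w'_n)\|/\tau_n'\to0.$$
This is clear in the first case. In the second, $\tau_n'$ was rejected for large $n$, so $\mu\|y_n-w'_n\|^{p-1}<\tau'_n\|Ay_n-Aw'_n\|$. Boundedness then gives the first limit, and uniform continuity gives the second.

Now (1.6) yields, for $x\in C$,
$$\langle Aw_n',x-w_n'\rangle\ge\big\langle Aw'_n-Ay_n+J(y_n-w_n')/\tau'_n,\ x-w'_n\big\rangle\to0.$$
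Lemma 1.4 gives $\bar x\in VI(C,A)$. $\square$

Under Assumptions 1.3 and 1.6, fix $x^*=\Pi_\Gamma u$ and put $V(\phi)=\Delta(J^{-1}\phi,x^*)$ for $\phi\in E_1^*$. The function $V$ is convex, and
$$V(\psi)\ge V(\phi)+\langle\psi-\phi,\,J^{-1}\phi-x^*\rangle\qquad\forall\phi,\psi\in E_1^*.\tag{1.9}$$
Set
$$X_n=Jx_n,\qquad Y_n=X_n+\theta_n(X_n-X_{n-1}),\qquad\lambda_n=\alpha_n+\gamma_n,\qquad a_n=\alpha_n/\lambda_n,$$
$$\phi_n=Ju+(1-\lambda_n)e_n/\alpha_n,\qquad P_n=a_n\phi_n+(1-a_n)Jz_n.$$
Then $\alpha_n\le a_n\to0$ and $\phi_n\to Ju$. Step 4 becomes
$$X_{n+1}=(1-\lambda_n)Y_n+\lambda_nP_n-(\rho_n-\gamma_n)(Jy_n-Jz_n).\tag{1.10}$$

**Lemma 1.9.** *Under Assumptions 1.3 and 1.6, for each $\varepsilon\in(0,1)$ there is $N$ such that*
$$V(P_n)-\varepsilon\le(1-a_n/2)\,(V(Y_n)-\varepsilon)\qquad\forall n\ge N.$$

*Proof.* Put $\kappa=\varepsilon/8$ and $D_n=\Delta(y_n,x^*)$. We first show that, for large $n$,
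$$V(P_n)\le(1-a_n)D_n+\kappa a_n(1+D_n).\tag{1.11}$$
Suppose that this fails on an infinite set $I$. By convexity, $V(P_n)\le a_nV(\phi_n)+(1-a_n)(D_n-\delta_n)$. Therefore
$$\kappa a_n(1+D_n)+(1-a_n)\delta_n<a_nV(\phi_n)\qquad(n\in I).$$
So $\{D_n\}$ is bounded on $I$, and $\delta_n\to0$ on $I$. By (1.4) and Lemma 1.8, we may assume that $z_n\rightharpoonup\bar x\in\Gamma$ along $I$. Since $P_n-Jz_n\to0$ along $I$, also $J^{-1}P_n\rightharpoonup\bar x$.

Apply (1.9) with $\phi=P_n$ and $\psi=a_nJx^*+(1-a_n)Jz_n$. Since $V(\psi)\le(1-a_n)D_n$, we get
$$V(P_n)\le(1-a_n)D_n+a_n\langle\phi_n-Jx^*,\,J^{-1}P_n-x^*\rangle.$$
The last pairing tends to $\langle Ju-Jx^*,\bar x-x^*\rangle$, which is nonpositive by Lemma 1.1(ii). This contradicts the choice of $I$ and proves (1.11).

Next, (1.9), (1.4) and (P3) give, for large $n$,
$$D_n\le V(Y_n)+\|e_n\|\,\|y_n-x^*\|\le V(Y_n)+\kappa a_n(1+D_n).$$
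In particular $1+D_n\le2(1+V(Y_n))$. Substituting in (1.11),
$$V(P_n)\le(1-a_n)V(Y_n)+4\kappa a_n(1+V(Y_n))\le(1-a_n/2)V(Y_n)+a_n\varepsilon/2.\qquad\square$$

**Theorem 1.10.** *Under Assumptions 1.3 and 1.6, the sequences $\{x_n\}$ and $\{y_n\}$ generated by Algorithm 1.5 converge strongly to $\Pi_\Gamma u$.*

*Proof.* Fix $\varepsilon\in(0,1)$, take $N\ge1$ from Lemma 1.9, and put $W=\max\{V-\varepsilon,0\}$. Then $W$ is convex, and $W(P_n)\le(1-a_n/2)W(Y_n)$ for $n\ge N$. Define
$$\widehat X_n=X_n+2(t_n-1)(X_n-X_{n-1}).$$
Since $t_n-1=\theta_nt_{n+1}$, we have
$$Y_n=\frac{h_nX_n+\widehat X_n}{h_n+1},\qquad\widehat X_{n+1}=X_n+h_n(X_{n+1}-X_n).\tag{1.12}$$

**Claim 1.** For every $n$,
$$W(X_{n+1})\le(1-\lambda_n)W(Y_n)+\lambda_nW(P_n),$$
$$W(\widehat X_{n+1})\le\frac{1-\lambda_nh_n^2}{h_n+1}W(X_n)+\frac{h_n(1-\lambda_n)}{h_n+1}W(\widehat X_n)+h_n\lambda_nW(P_n).$$

Let $X'=(1-\lambda_n)Y_n+\lambda_nP_n$ and $\widehat X'=X_n+h_n(X'-X_n)$. By (1.12),
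$$\widehat X'=\frac{1-\lambda_nh_n^2}{h_n+1}X_n+\frac{h_n(1-\lambda_n)}{h_n+1}\widehat X_n+h_n\lambda_nP_n.\tag{1.13}$$
The coefficients sum to $1$, and they are nonnegative by (P2). It therefore suffices to prove that $V(X_{n+1})\le V(X')$ and $V(\widehat X_{n+1})\le V(\widehat X')$.

These are equalities if $\rho_n=\gamma_n$, so let $\rho_n>\gamma_n$. The affine function $\Delta(y_n,\cdot)-\Delta(z_n,\cdot)$ has linear part $-(Jy_n-Jz_n)$. It is nonnegative at $x^*$ by Lemma 1.8, and nonpositive at the two test points $x$ of (P4). Hence $\langle Jy_n-Jz_n,x-x^*\rangle\ge0$ at both points. By (1.10), $X'-X_{n+1}$ and $\widehat X'-\widehat X_{n+1}$ are nonnegative multiples of $Jy_n-Jz_n$. The two inequalities now follow from (1.9).

**Claim 2.** Put $b_N=\hat b_N=\max\{W(X_N),W(\widehat X_N)\}$, and for $n\ge N$ define
$$c_n=\frac{h_nb_n+\hat b_n}{h_n+1},\qquad b_{n+1}=(1-\alpha_n/2)c_n,\qquad\hat b_{n+1}=b_n+h_n(b_{n+1}-b_n).$$
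Then $W(X_n)\le b_n$, $W(\widehat X_n)\le\hat b_n$ and $W(Y_n)\le c_n$ for $n\ge N$.

Suppose that the first two bounds hold at $n$. By (1.12), $W(Y_n)\le c_n$, so $W(P_n)\le(1-a_n/2)c_n$. Observe that
$$b_{n+1}=(1-\lambda_n)c_n+\lambda_n(1-a_n/2)c_n.$$
The computation behind (1.13) shows that $\hat b_{n+1}$ is the combination of $b_n$, $\hat b_n$ and $(1-a_n/2)c_n$ with the coefficients in (1.13). Claim 1 then gives the first two bounds at $n+1$.

**Claim 3.** $b_n\to0$.

By Claim 2, $b_n$ and $\hat b_n$ are nonnegative. If $\hat b_n\le b_n$, then $b_{n+1}\le c_n\le b_n$ and
$$\hat b_{n+1}=b_{n+1}+(h_n-1)(b_{n+1}-b_n)\le b_{n+1}.$$
By induction, $b_{n+1}\le c_n\le b_n$ for all $n\ge N$. Moreover,
$$b_{n+1}+\hat b_{n+1}=(h_n+1)b_{n+1}-(h_n-1)b_n=b_n+\hat b_n-t_{n+1}\alpha_nc_n.$$
Thus $\sum_{n\ge N}t_{n+1}\alpha_nb_{n+1}\le2b_N$. Since $\{b_n\}$ is nonincreasing and $\sum t_{n+1}\alpha_n=\infty$, the claim follows.

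Claims 2 and 3 give $\limsup V(X_n)\le\varepsilon$ and $\limsup V(Y_n)\le\varepsilon$. As $\varepsilon$ is arbitrary, (1.4) and Lemma 1.1(i) show that $x_n\to x^*$ and $J^{-1}Y_n\to x^*$. Finally $e_n\to0$, so $y_n=J^{-1}(Y_n+e_n)\to x^*$. $\square$

**Remark 1.11.** (a) Take $\theta_n=0$ and $\rho_n=\gamma_n=1-\alpha_n$, and let $e_n$ be an inertial term obeying (1.2). Then Steps 1 and 4 are the inertial and Halpern steps of [14], and Assumption 1.6 holds under the conditions imposed there on $\alpha_n$ and $\mu_n$.

(b) Steps 2 and 3 differ from those of [14], but they apply to all problems considered there. If $\|Ax-Ay\|\le L\|x-y\|^{p-1}$ and $\tau_0L\le\mu$, the first trial in (1.7) succeeds, so one projection suffices. For $p>2$ this Hölder condition forces $A$ to be constant, whereas (C2) does not.

(c) If $E_1$ is $p$-uniformly convex, Step 3 has a closed-form variant. By [23], there is $C_q>0$ with
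$$\|\phi-\psi\|^q\le\|\phi\|^q-q\langle\psi,J^{-1}\phi\rangle+C_q\|\psi\|^q\qquad\forall\phi,\psi\in E_1^*.$$
For a half-space $H=\{x:\langle d,x\rangle\le c\}$ and $D=\operatorname{dist}(y,H)$, replace $\Pi_Hy$ by
$$v=J^{-1}\big(Jy-(D/C_q)^{p-1}d/\|d\|\big).$$
The inequality above gives $\Delta(v,x)\le\Delta(y,x)-\frac1pC_q^{1-p}D^p$ for $x\in H$. Hence (1.8), Lemma 1.8 and Theorem 1.10 remain valid.

We now show that the summability of the products cannot be dispensed with. Consider the Euclidean space $E_1=E_2=C=\mathbb C\times\mathbb C\times\mathbb R\cong\mathbb R^5$, with $B=S=T=I$ and
$$A(x^1,x^2,x^3)=(ix^1,ix^2,x^3),\qquad x_0=(1,0,0),\quad x_1=(0,1,0),\quad u=(0,0,1).\tag{1.14}$$
The operator $A$ is a monotone linear isometry. So Assumption 1.3 holds, and $\Gamma=\{0\}$.

**Theorem 1.12.** *Apply Algorithm 1.5 to (1.14), with any $p>1$, with $e_n=0$, and with arbitrary $\theta_n>0$, $\alpha_n\in[0,1)$ and $\rho_n\ge0$. If $x_n\to0$ and $y_n\to0$, then $\sum_n\theta_1\cdots\theta_n<\infty$.*

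For bounded $\{\theta_n\}$, the hypothesis $y_n\to0$ follows from $x_n\to0$.

*Proof.* Write $X_n=Jx_n$ and $Y_n=Jy_n=X_n+\theta_n(X_n-X_{n-1})$. Here $Jx=\|x\|^{p-2}x$, so $X_n\to0$ and $Y_n\to0$, and $J$ fixes $x_0$, $x_1$ and $u$.

*Reduction to a scalar recurrence.* By (1.6), $J(y_n-w_n)=\tau_nAy_n$. Hence $d_n=\tau_nAw_n$ and $w_n=y_n-\epsilon_nAy_n$ for some $\epsilon_n\ge0$, where we take $\epsilon_n=0$ if $y_n=0$. Condition (1.7) reads $\tau_n\|y_n-w_n\|\le\mu\tau_n\|y_n\|$, so $\epsilon_n\le\mu$.

We have $z_n=v_n$, and $Jy_n-Jv_n$ is a nonnegative multiple of $d_n$. Thus there are $r_n\ge0$ such that
$$X^j_{n+1}=\sigma_nY_n^j\quad(j=1,2),\qquad\sigma_n:=1-\alpha_n-r_n(\epsilon_n+i),$$
$$X^3_{n+1}=Y_n^3+\alpha_n(1-Y_n^3)-r_n(1-\epsilon_n)Y_n^3.$$
By the choice of $x_0$ and $x_1$, the sequences $X^1$ and $X^2$ span all complex solutions of
$$\zeta_{n+1}=\sigma_n\tilde\zeta_n,\qquad\tilde\zeta_n:=\zeta_n+\theta_n(\zeta_n-\zeta_{n-1}).\tag{1.15}$$
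So $\tilde\zeta_n\to0$ for every solution. Since $\sigma_n\theta_n\ne0$, a solution can be prescribed at any two consecutive indices.

*Removing the anchor.* Put $g_n=1-5X_n^3$ and $\tilde g_n=1-5Y^3_n=g_n+\theta_n(g_n-g_{n-1})$. Both tend to $1$. For large $n$,
$$\beta_n:=\frac{g_{n+1}}{\tilde g_n}=1-k_n\alpha_n+\nu_nr_n,$$
where
$$k_n=\frac{5(1-Y_n^3)}{\tilde g_n}\to5,\qquad\nu_n=\frac{5(1-\epsilon_n)Y_n^3}{\tilde g_n}\to0.$$
Let $\omega=(1+i)/\sqrt2$. Since $4/\sqrt2>5/2$ and $\epsilon_n\le\mu<1$, for large $n$ we have
$$\operatorname{Re}\big(\omega(\sigma_n-\beta_n)\big)=\frac{(k_n-1)\alpha_n+(1-\epsilon_n-\nu_n)r_n}{\sqrt2}\ge\frac{k_n\alpha_n+|\nu_n|r_n}2\ge\frac{|1-\beta_n|}2.\tag{1.16}$$
Choose $N\ge2$ so that (1.16) holds and $g_n,\tilde g_n\in[\frac12,2]$ for all $n\ge N-1$.

Take the solution of (1.15) with $\zeta_{N-1}=0$ and $\zeta_N=g_N$, and set
$$Z_n=\frac{\zeta_n}{g_n},\qquad U_n=\frac{\tilde\zeta_n}{\tilde g_n},\qquad m_n=Z_n-Z_{n-1},\qquad\vartheta_n=\frac{\theta_ng_{n-1}}{\tilde g_n}.$$
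For $n\ge N$ we have $|U_n|\le M$ for some $M>0$, and
$$U_n=Z_n+\vartheta_nm_n,\qquad Z_{n+1}=\frac{\sigma_n}{\beta_n}U_n.$$
Consequently,
$$m_{n+1}=\vartheta_nm_n+\frac{\sigma_n-\beta_n}{\beta_n}U_n,\qquad U_{n+1}=U_n+(1+\vartheta_{n+1})m_{n+1}-\vartheta_nm_n.\tag{1.17}$$

*An inequality valid for all step lengths.* Define
$$Q_n=\operatorname{Re}(\omega\overline{U_n}m_n)-\tfrac12\vartheta_n|m_n|^2.$$
Then $Q_N=(1+\vartheta_N)/\sqrt2-\vartheta_N/2>0$. Also
$$\vartheta_nQ_n\le|U_n|\,\vartheta_n|m_n|-\tfrac12\vartheta_n^2|m_n|^2\le\tfrac12|U_n|^2.\tag{1.18}$$
By (1.16) and (1.17),
$$\operatorname{Re}(\omega\overline{U_{n+1}}m_{n+1})\ge\vartheta_n\operatorname{Re}(\omega\overline{U_n}m_n)+\frac{|1-\beta_n|}{2\beta_n}|U_n|^2+\frac{1+\vartheta_{n+1}}{\sqrt2}|m_{n+1}|^2-\vartheta_n|m_n||m_{n+1}|.$$
Use $\vartheta_n|m_n||m_{n+1}|\le\frac12\vartheta_n^2|m_n|^2+\frac12|m_{n+1}|^2$ and $\frac1{\sqrt2}-\frac12>\frac15$. This gives
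$$Q_{n+1}\ge\vartheta_nQ_n+\frac{|1-\beta_n|}{2\beta_n}|U_n|^2+\frac15|m_{n+1}|^2.$$
Hence $Q_n>0$ for all $n\ge N$. By (1.18) and $1+|1-\beta_n|/\beta_n\ge1/\beta_n$,
$$Q_{n+1}\ge\frac{\vartheta_n}{\beta_n}Q_n+\frac15|m_{n+1}|^2=\theta_n\frac{g_{n-1}}{g_{n+1}}Q_n+\frac15|m_{n+1}|^2.$$

*Conclusion.* Put $R_n=g_{n-1}g_nQ_n$. Then $0<R_n\le4M|m_n|$, and
$$R_{n+1}\ge\theta_nR_n+\tfrac1{20}|m_{n+1}|^2\ge\theta_nR_n+\kappa R_{n+1}^2,\qquad\kappa=\frac1{320M^2}.$$
Let $\pi_n=\theta_1\cdots\theta_{n-1}$ and $G_n=R_n/\pi_n$. The sequence $\{G_n\}$ is positive and increasing, and
$$G_{n+1}-G_n\ge\kappa\pi_{n+1}G_{n+1}^2\ge\kappa\pi_{n+1}G_nG_{n+1}.$$
Therefore $\kappa\pi_{n+1}\le1/G_n-1/G_{n+1}$. Summing over $n\ge N$ gives $\sum\pi_n<\infty$. $\square$

**Corollary 1.13.** *Let $\{\theta_n\}$ be any sequence of positive numbers, and take $e_n=0$ in Algorithm 1.5. The following are equivalent.*

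*(a) $\sum_n\theta_1\cdots\theta_n<\infty$.*

*(b) There are $\alpha_n\in[0,1)$ and $\rho_n\ge0$, depending only on $\{\theta_n\}$, such that $x_n$ and $y_n$ converge strongly to $\Pi_\Gamma u$ for every problem satisfying Assumption 1.3 and all $u,x_0,x_1$.*

*(c) For the single problem (1.14), there are $\alpha_n\in[0,1)$ and $\rho_n\ge0$ such that $x_n\to0$ and $y_n\to0$.*

*Proof.* Clearly (b) implies (c), and (c) implies (a) by Theorem 1.12.

Assume (a), and let $\pi_n=\theta_1\cdots\theta_{n-1}$ and $\Sigma_n=\sum_{k\ge n}\pi_k$. Then $t_n=\Sigma_n/\pi_n<\infty$. For every $n$,
$$\sum_{k\ge n}\frac1{t_k}\ge\frac1{\Sigma_n}\sum_{k\ge n}\pi_k=1,$$
so $\sum1/t_k=\infty$. Put
$$a_n=\Big(1+\sum_{k\le n}\frac1{t_{k+1}}\Big)^{-1},\qquad\alpha_n=\frac{a_n}{h_n^{2}},\qquad\rho_n=\gamma_n=\frac{1-a_n}{h_n^{2}}.$$
Then $a_n\to0$ and $\alpha_nt_{n+1}\ge a_n/(4t_{n+1})$. The series $\sum a_n/t_{n+1}$ diverges by the Abel–Dini theorem. So Assumption 1.6 holds, and Theorem 1.10 gives (b). $\square$

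The necessity concerns methods that take their step from the extrapolated point, as in [8, 14]. It does not apply to schemes that use this point only to construct a half-space, such as those in [6].

## 2. Numerical Illustration

The values below are exact. No computer experiments are reported.

**Example 2.1.** Put $\alpha_n=a_nh_n^{-2}$ and $\rho_n=\gamma_n=(1-a_n)h_n^{-2}$. With $e_n=0$, the following choices satisfy Assumption 1.6.

| $\theta_n$ | $t_{n+1}$ | $h_n^{-2}$ | $a_n$ |
|---|---|---|---|
| constant $\theta\in[0,1)$ | $\frac1{1-\theta}$ | $\big(\frac{1-\theta}{1+\theta}\big)^2$ | $\frac1{n+1}$ |
| $\frac n{n+b}$, $b>1$ | $\frac{n+b}{b-1}$ | $\big(\frac{b-1}{2n+b+1}\big)^2$ | $\frac1{\log(n+2)}$ |

In the second row the anchoring weights $\alpha_n$ are summable, yet the limit is still $\Pi_\Gamma u$. The unbounded sequence $\theta_{2k-1}=1/(2k)$, $\theta_{2k}=k$ also satisfies condition (a) of Corollary 1.13. On the other hand, Theorem 1.12 excludes every constant $\theta\ge1$, and also $\theta_n=n/(n+b)$ with $0\le b\le1$.

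The test in (P4) can lengthen the step considerably. In a Hilbert space with $p=2$, $\theta_n=0.9$, $e_n=0$ and $x_0=x_1=u$, we have $\gamma_1<1/361$, while (P4) accepts $\rho_1=1/38$.

**Example 2.2.** Let $E_1=E_2=C=L^4[0,1]$ and $p=4$, so that $Jx=x^3$. Put
$$Ax=(\max\{x,0\})^3,\qquad Bx=2x,\qquad Sx=\max\{x,-1\},\qquad T=I.$$
The operator $A$ is monotone and uniformly continuous on bounded sets. The mapping $S$ is the Bregman projection onto $\{x\ge-1\}$, so it is demiclosed and satisfies (1.5) with $\xi=1$. Here $\Gamma=\{x:-\frac12\le x\le0\}$.

With either row of the table, $x_n$ converges in norm to $\min\{0,\max\{u,-\frac12\}\}$. The theorem of [14] does not apply. Indeed, $A$ is not $(p-1)$-Lipschitz, and the Rademacher functions show that it is not weakly sequentially continuous.

## 3. Conclusions

For solvable pseudomonotone split problems satisfying Assumption 1.3, we determined all positive inertial sequences that Algorithm 1.5 can use. Its iterates and extrapolated points can be made to converge strongly for every such problem exactly when $\sum_n\theta_1\cdots\theta_n<\infty$. This answers Question 2 of [14] affirmatively, in uniformly convex and smooth spaces, and shows how far such an answer can go. The results concern convergence and not speed. The guaranteed step length decreases as $t_n$ grows, and we do not claim that large inertia accelerates the method.
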